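# Karmarkar as a Squared-Slack Method on Symmetric and Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshedi and Tapia (1987) showed that, for linear programs, the Karmarkar algorithm and its affine-scaling variant generate the same iterates as successive linear programming (SLP) in squared-slack variables. We extend this equivalence to conic programs and prove converses. Their trust region has two natural readings on a general cone.

In the first reading it bounds a weighted square of the step. If the admissible slack vectors form an open set, the equivalence can be achieved exactly for symmetric cones without an exceptional factor, equipped with a weighted log-determinant barrier. Without openness, the cones that occur are exactly the duals of spectrahedral cones.

In the second reading it bounds the relative step in an associative algebra, with one slack variable per problem variable. The equivalence can then be achieved exactly for homogeneous cones whose barrier is invariant, up to additive constants, under a transitive linear group.

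Finally, in the symmetric case, with a self-concordant barrier and optimal value zero, SLP retains Karmarkar's iteration bound when the update formula is not linearized.

## 1. Preliminaries.

Let $V$ be a real vector space of dimension $n\ge2$. Let $K\subset V$ be a closed, convex, pointed cone with nonempty interior, and let $K^*\subset V^*$ be its dual. Consider the conic program

$$\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad Ax=0,\quad x\in K,\quad \langle e,x\rangle=1. \tag{1.1}$$

The *data* are a linear map $A$, a functional $c$, and a functional $e\in\operatorname{int}K^*$. The last constraint makes the feasible set compact.

By a *barrier* we mean a smooth function $F$ on $\operatorname{int}K$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies $F(tx)=F(x)-\nu\ln t$ for some $\nu>0$. Write

$$\sigma(x)=-F'(x),\qquad \|h\|_x^2=\langle F''(x)h,h\rangle .$$

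Homogeneity gives

$$F''(x)x=\sigma(x),\qquad \langle\sigma(x),x\rangle=\nu . \tag{1.2}$$

By Legendre duality (Rockafellar (1970), Section 26), $\sigma$ is a diffeomorphism of $\operatorname{int}K$ onto $\operatorname{int}K^*$. Its inverse is $x(\sigma)=-F_*'(\sigma)$, where $F_*(\sigma)=\max_x\{-\langle\sigma,x\rangle-F(x)\}$. Moreover $F_*''(\sigma(x))=F''(x)^{-1}$.

A *squared-slack map* for $K$ is a homogeneous quadratic map $Q:\mathbb R^N\to V$ with $Q(\mathbb R^N)=K$ and $Q(y)\neq0$ for $y\ne0$. The substitution $x=Q(y)$ removes the constraint $x\in K$ from (1.1). Define symmetric matrices $M(\eta)$, linear in $\eta\in V^*$, by

$$\langle\eta,Q(y)\rangle=y^TM(\eta)y,\qquad\text{so that}\qquad \langle\eta,Q'(y)s\rangle=2y^TM(\eta)s. \tag{1.3}$$

Then $M$ is injective, $K^*=\{\eta:M(\eta)\succeq0\}$, and $M(w)\succ0$ for $w\in\operatorname{int}K^*$.

Theorem 5.1 of Morshedi and Tapia (1987) concerns the triple

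$$K=\mathbb R^n_+,\qquad F(x)=-\sum_i\ln x_i,\qquad Q(y)=(y_1^2,\dots,y_n^2). \tag{1.4}$$

We ask which triples $(K,F,Q)$ can take its place.

## 2. The Karmarkar Algorithm on a Cone.

The extension of the algorithm of Karmarkar (1984) to cones is due to Nesterov and Nemirovskii (1994). We use the fixed-radius form.

**Karmarkar Algorithm.** Given a strictly feasible $x$, repeat the following two steps.

1. Compute $h$ as the solution of
$$\text{minimize }\langle c,h\rangle\quad\text{subject to}\quad Ah=0,\quad\langle\sigma(x),h\rangle=0,\quad\|h\|_x\le\delta. \tag{2.1}$$
2. Replace $x$ by $(x+h)/\langle e,x+h\rangle$.

The *affine-scaling variant* uses $\langle e,h\rangle=0$ in place of $\langle\sigma(x),h\rangle=0$.

The radius $\delta>0$ is taken small enough that $x+h\in\operatorname{int}K$. Any $\delta<1$ will do if $F$ is self-concordant. Here and in Section 3, the step is zero if the objective is constant on the feasible set of the subproblem. Otherwise the solution is unique.

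## 3. The Squared-Slack Variable SLP Method on a Cone.

A *formulation* consists of a set $\mathcal Y\subset\mathbb R^N$ of admissible slack vectors with $Q(\mathcal Y)=\operatorname{int}K$, together with a trust-region matrix $B(y)\succ0$ for each $y\in\mathcal Y$.

**Squared-Slack Variable SLP (SSV-SLP) Algorithm.** Given a strictly feasible $x$, repeat the following three steps.

1. Choose any $y\in\mathcal Y$ with $Q(y)=x$.
2. Compute $s$ as the solution of
$$\begin{aligned}\text{minimize }\ &\langle c,Q'(y)s\rangle\\ \text{subject to }\ &AQ'(y)s=0,\quad y^TB(y)s=0,\quad s^TB(y)s\le\delta^2/4 .\end{aligned}\tag{3.1}$$
3. Put $z=Q(y)+Q'(y)s$ and replace $x$ by $z/\langle e,z\rangle$.

The *Taylor variant* uses $\langle e,Q'(y)s\rangle=0$ in place of $y^TB(y)s=0$.

We say that a formulation *reproduces* $F$ if, for all data, all strictly feasible $x$ and all choices in Step 1,

- SSV-SLP and the Karmarkar algorithm give the same next iterate, and
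- the Taylor variant and the affine-scaling variant give the same next iterate.

For the triple (1.4), take $\mathcal Y=\{y>0\}$ and $B(y)=E^{-2}$ with $E=\operatorname{diag}(y)$. This is the Morshedi–Tapia algorithm, and their theorem consists of these two assertions. Their squared trust-region norm can be written in two ways:

$$\|E^{-1}s\|^2=\sum_i x_i^{-1}s_i^2=\sum_i(s_i/y_i)^2 .$$

The two expressions generalize differently.

**Weighted formulations.** Here $B(y)=M(w(y))$, that is,
$$s^TB(y)s=\langle w(y),Q(s)\rangle .$$
The trust region bounds the term $Q(s)$ that linearization discards. The weight $w:\mathcal Y\to\operatorname{int}K^*$ is arbitrary and need not be continuous. The number $N$ of slack variables is unrestricted.

**Relative formulations.** Here $N=n$, and the slack space carries an associative bilinear product with unit $\mathbf 1$ and a Euclidean norm $|\cdot|$. The set $\mathcal Y$ is the component of $\mathbf 1$ in the group of invertible elements, and
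$$s^TB(y)s=|y^{-1}s|^2 .$$
No algebraic relation between the product and $Q$ is assumed.

## 4. A Test for Identical Iterates.

**LEMMA 4.1.** *Suppose that the formulation is weighted, or that $N=n$. Fix $y\in\mathcal Y$ and put $x=Q(y)$, $\sigma=\sigma(x)$, $B=B(y)$. The following are equivalent.*

*(i) The Taylor and affine-scaling variants give the same next iterate for all data that make $x$ feasible.*

*(ii) For all $\eta,\zeta\in V^*$,*
$$\langle\eta,F''(x)^{-1}\zeta\rangle=y^TM(\eta)B^{-1}M(\zeta)y . \tag{4.1}$$

*(iii) Both pairs of algorithms give the same next iterate for all such data.*

*When these conditions hold, $Q'(y)$ is onto and $By=M(\sigma)y$. In the weighted case $w(y)=\sigma$.*

*Proof.* Define
$$|h|_y=\min\{2(s^TBs)^{1/2}:Q'(y)s=h\},$$
with value $\infty$ outside the range of $Q'(y)$. By (1.3), the maximum of $\langle\eta,h\rangle^2$ over $|h|_y\le1$ is $y^TM(\eta)B^{-1}M(\eta)y$. Hence (ii) says exactly that $Q'(y)$ is onto and $|\cdot|_y=\|\cdot\|_x$.

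Assume (i), and let $h\notin K\cup(-K)$. The functional $\langle\cdot,h\rangle$ takes both signs on $\operatorname{int}K^*$, so some $e\in\operatorname{int}K^*$ has $\langle e,h\rangle=0$ and $\langle e,x\rangle=1$. Choose $A$ with null space $\operatorname{span}\{x,h\}$, and $c$ with $\langle c,h\rangle<0$. The two next iterates are $x+\delta h/|h|_y$ and $x+\delta h/\|h\|_x$. Thus $|h|_y=\|h\|_x$ on a nonempty open set. It follows that $Q'(y)$ is onto and that the two quadratic forms coincide. This is (ii).

Assume (ii). Then $By=M(w)y$ for some $w\in V^*$. In the weighted case we take $w=w(y)$. If $N=n$, such a $w$ exists because $\eta\mapsto M(\eta)y$ is injective and therefore bijective. Setting $\zeta=w$ in (4.1) gives $F''(x)^{-1}w=x$, so $w=\sigma$ by (1.2). Consequently
$$2y^TBs=\langle\sigma,Q'(y)s\rangle .$$
For either pair of algorithms, $Q'(y)$ now maps the feasible set of the slack subproblem onto that of the corresponding subproblem in $h$, and it preserves the objective. So $h=Q'(y)s$, which gives (iii). Finally, (iii) contains (i). ∎

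*Remark.* If the weight $w=\sigma$ is prescribed, agreement with the Karmarkar algorithm alone already implies (4.1). Both steps then lie in the hyperplane $\langle\sigma,h\rangle=0$, so equal iterates mean equal steps. The test problems above show that the two norms agree on this hyperplane. Since $Q'(y)y=2x$, the map $Q'(y)$ is onto. The operators defining the two norms both send $x$ to $\sigma$, so the norms agree everywhere.

## 5. Equivalence Results for Weighted Trust Regions.

We use standard facts from Chapters II–V of Faraut and Korányi (1994). A Euclidean Jordan algebra has a product $\circ$, a unit $\mathbf 1$, and an inner product that is *associative*, meaning $\langle\xi\circ\eta,\zeta\rangle=\langle\eta,\xi\circ\zeta\rangle$. Its cone of squares is self-dual, and the cones obtained in this way are the symmetric cones.

Put $P(\eta)\xi=2\eta\circ(\eta\circ\xi)-\eta^2\circ\xi$. The derivative of $x\mapsto x^{-1}$ is $-P(x^{-1})=-P(x)^{-1}$. Also

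$$\langle P(\eta)\xi,\xi\rangle=\langle P(\xi)\eta,\eta\rangle, \tag{5.1}$$

since both sides equal $2\|\eta\circ\xi\|^2-\langle\eta^2,\xi^2\rangle$.

Call $(K,F,Q)$ *of Jordan type* if $V$ can be made a Euclidean Jordan algebra, with $V^*$ identified with $V$ by its inner product, so that

- $K$ is the cone of squares;
- $\sigma(x)=x^{-1}$;
- after a linear change of slack variables, $M(\mathbf 1)=I$ and $M(\eta^2)=M(\eta)^2$.

The last condition implies

$$M(\xi^{-1})=M(\xi)^{-1},\qquad M(P(\eta)\xi)=M(\eta)M(\xi)M(\eta). \tag{5.2}$$

**THEOREM 5.1.** *Let $F$ be a barrier and $Q$ a squared-slack map for $K$. Some weighted formulation with $\mathcal Y$ open reproduces $F$ if and only if $(K,F,Q)$ is of Jordan type. In that case the weight must be $w(y)=\sigma(Q(y))$, and $\mathcal Y$ may be taken to be all of $Q^{-1}(\operatorname{int}K)$.*

*Proof.* Suppose that the triple is of Jordan type. Let $x=Q(y)\in\operatorname{int}K$ and $B=M(x^{-1})$. By (5.2) and (5.1),
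$$y^TM(\eta)B^{-1}M(\eta)y=\langle P(\eta)x,x\rangle=\langle P(x)\eta,\eta\rangle=\langle\eta,F''(x)^{-1}\eta\rangle .$$
Polarization gives (4.1), and Lemma 4.1 applies.

Conversely, suppose that a weighted formulation with $\mathcal Y$ open reproduces $F$. By Lemma 4.1, $w(y)=\sigma(Q(y))$ and (4.1) holds throughout $\mathcal Y$. In particular $B$ is smooth. Define functions on $\mathcal Y$ by
$$[\eta_1\cdots\eta_k]=y^TM(\eta_1)B^{-1}M(\eta_2)B^{-1}\cdots B^{-1}M(\eta_k)y .$$
A bracket is unchanged when its letters are reversed. With $\sigma=\sigma(Q(y))$, identity (4.1) reads

$$[\eta\zeta]=F_*''(\sigma)(\eta,\zeta). \tag{5.3}$$

We differentiate (5.3) twice, and then deduce that the matrices $M(\eta)$ are closed under squaring.

*Step 1: a differentiation rule.* For fixed $\zeta$, let $\partial_\zeta$ denote differentiation along the vector field $-\frac12B^{-1}M(\zeta)y$. This is possible because $\mathcal Y$ is open. By (1.3) and (4.1), $\partial_\zeta Q=-F''(x)^{-1}\zeta$. Hence $\partial_\zeta\sigma=\zeta$ and $\partial_\zeta B=M(\zeta)$. The product rule gives

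$$\partial_\zeta[\eta_1\cdots\eta_k]=-\tfrac12[\zeta\eta_1\cdots\eta_k]-\sum_{j=1}^{k-1}[\eta_1\cdots\eta_j\,\zeta\,\eta_{j+1}\cdots\eta_k]-\tfrac12[\eta_1\cdots\eta_k\zeta]. \tag{5.4}$$

*Step 2: brackets of length three and four.* By reversal, a bracket in the three letters $\xi,\eta,\zeta$ is determined by its middle letter. Call the three values $m_\xi,m_\eta,m_\zeta$. Applying $\partial_\xi$ to (5.3) gives
$$F_*'''(\sigma)(\xi,\eta,\zeta)=-\tfrac12(m_\xi+m_\eta+m_\zeta)-\tfrac12m_\xi .$$
The left side is symmetric in its arguments, so the three values are equal. Therefore

$$[\xi\eta\zeta]=-\tfrac12F_*'''(\sigma)(\xi,\eta,\zeta), \tag{5.5}$$

and this bracket is symmetric.

In particular $[\eta\eta\zeta]=[\eta\zeta\eta]$ on $\mathcal Y$. Apply $\partial_\zeta$ to both sides. By (5.4) and reversal,
$$\tfrac12[\zeta\eta\eta\zeta]+[\eta\zeta\eta\zeta]+\tfrac32[\eta\eta\zeta\zeta]=[\eta\zeta\eta\zeta]+2[\eta\zeta\zeta\eta].$$
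This identity, and the one with $\eta$ and $\zeta$ interchanged, simplify to
$$3[\eta\eta\zeta\zeta]+[\zeta\eta\eta\zeta]=4[\eta\zeta\zeta\eta],\qquad 3[\eta\eta\zeta\zeta]+[\eta\zeta\zeta\eta]=4[\zeta\eta\eta\zeta].$$
Subtracting shows that $[\zeta\eta\eta\zeta]=[\eta\zeta\zeta\eta]$. Substituting back and reversing, we obtain

$$[\zeta\eta\eta\zeta]=[\zeta\zeta\eta\eta]. \tag{5.6}$$

*Step 3: closure under squaring.* Fix $y_0\in\mathcal Y$, and put $x_0=Q(y_0)$ and $\sigma_0=\sigma(x_0)$. A linear change of slack variables leaves the brackets unchanged, so we may assume that $M(\sigma_0)=I$.

Let $\Phi=\{y\in\mathcal Y:Q(y)=x_0\}$. On $\Phi$ we have $B=I$. Since $Q'(y)$ is onto, $\Phi$ is a manifold, possibly of dimension zero. Its normal space at $y$ is $\{M(\zeta)y:\zeta\in V^*\}$.

Given $\eta$, define $\theta\in V^*$ by
$$F_*''(\sigma_0)(\zeta,\theta)=-\tfrac12F_*'''(\sigma_0)(\zeta,\eta,\eta)\quad\text{for all }\zeta,$$
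and put $Z=M(\eta)^2-M(\theta)$. We claim that $Z=0$.

By (5.3), the function $y^TM(\eta)^2y$ is constant on $\Phi$. Its gradient is therefore normal to $\Phi$, and so $Zy$ is normal to $\Phi$ at each $y\in\Phi$. On the other hand, (5.3) and (5.5) give
$$(M(\zeta)y)^TZy=[\zeta\eta\eta]-[\zeta\theta]=0\quad\text{for all }\zeta .$$
Thus $Zy=0$ on $\Phi$. Differentiating along curves in $\Phi$ shows that $Z$ annihilates the tangent space at $y_0$.

Now consider a normal vector $M(\zeta)y_0$. Use in turn the symmetry in (5.5), the equation $Zy_0=0$, and (5.6):
$$\begin{aligned}(M(\zeta)y_0)^TZ\,M(\zeta)y_0&=[\zeta\eta\eta\zeta]-[\zeta\theta\zeta]\\&=[\zeta\eta\eta\zeta]-[\zeta\zeta\theta]\\&=[\zeta\eta\eta\zeta]-[\zeta\zeta\eta\eta]=0 .\end{aligned}$$
So the symmetric matrix $Z$ annihilates the tangent space, and its quadratic form vanishes on the normal space. Hence $Z=0$.

*Step 4: the cone.* By Step 3 and polarization, the formula
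$$M(\eta\circ\zeta)=\tfrac12\big(M(\eta)M(\zeta)+M(\zeta)M(\eta)\big)$$
defines a Jordan product on $V^*$ with unit $\sigma_0$. The form $[\eta\zeta]$, evaluated at $y_0$, is positive definite by (5.3) and associative by (5.5). So $V^*$ is a Euclidean Jordan algebra.

The square root of a positive semidefinite matrix is a polynomial in that matrix. Hence the cone of squares is $\{\eta:M(\eta)\succeq0\}=K^*$. Identify $V$ with $V^*$ by the inner product just defined. By self-duality, $K$ becomes the cone of squares. Since $\langle\eta,x_0\rangle=[\eta\sigma_0]$, the point $x_0$ becomes the unit $\mathbf 1$.

*Step 5: the barrier.* Since $Q(\mathcal Y)=\operatorname{int}K$, equations (4.1) and (5.2) give
$$\langle\eta,x'(\sigma)\eta\rangle=-\langle P(\eta)\sigma^{-1},x(\sigma)\rangle\quad\text{for all }\sigma\in\operatorname{int}K^*\text{ and all }\eta .$$
The derivative $x'(\sigma)$ is self-adjoint, so this equation determines it as a linear function of $x(\sigma)$. By (5.1), the function $\sigma\mapsto\sigma^{-1}$ satisfies the same equation. Both functions equal $\mathbf 1$ at $\sigma=\mathbf 1$. Uniqueness for linear differential equations, applied along segments from $\mathbf 1$, gives $x(\sigma)=\sigma^{-1}$. Hence $\sigma(x)=x^{-1}$, and the triple is of Jordan type. ∎

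**COROLLARY 5.2.** *Consider weighted formulations with $\mathcal Y$ open.*

*(a) Given $K$ and $F$, there are a squared-slack map and such a formulation reproducing $F$ if and only if both of the following hold.*

- *$K$ is linearly isomorphic to a product of second-order cones and cones of positive semidefinite real, complex or quaternionic Hermitian matrices.*
- *$F(x)=-\sum_i\omega_i\ln\det x_i+\text{const}$, with one weight $\omega_i>0$ for each irreducible factor.*

*(b) For the second-order cone of dimension $n\ge3$, this requires $N\ge2^{\lfloor(n-1)/2\rfloor}$.*

*(c) It is possible with $N=n$ only if, after linear changes of variables, $K=\mathbb R^n_+$, $Q(y)=(y_1^2,\dots,y_n^2)$ and $B(y)=\operatorname{diag}(\omega_i/y_i^2)$.*

*Proof.* (a) A Euclidean Jordan algebra is a direct sum of simple ones. Its associative inner products are $\sum_i\omega_i\operatorname{tr}(\xi_i\circ\eta_i)$ with $\omega_i>0$. For such an inner product, $x^{-1}$ is the gradient of $\sum_i\omega_i\ln\det x_i$. The simple algebras are those of the listed cones and the 27-dimensional exceptional algebra. The latter has no injective matrix representation (Albert (1934)). This proves necessity.

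Each listed algebra has an injective unital representation by real symmetric matrices. Let $M_0$ be the direct sum of these representations, and let $Q_0$ be the quadratic map defined from it by (1.3). Then $Q_0(y)\in K\setminus\{0\}$ for $y\neq0$, so the convex cone generated by the values of $Q_0$ is closed. Its dual is $\{\eta:M_0(\eta)\succeq0\}=K$, so it equals $K$. By Carathéodory's theorem,
$$Q(y^{(1)},\dots,y^{(n)})=\sum_{j=1}^nQ_0(y^{(j)})$$
maps onto $K$. The resulting triple is of Jordan type.

(b) The Jordan algebra of this cone contains elements $\eta_1,\dots,\eta_{n-1}$ with $\eta_i^2=\mathbf 1$ and $\eta_i\circ\eta_j=0$ for $i\ne j$. Their images under $M$ make $\mathbb R^N$ a module over a Clifford algebra with $n-1$ generators. Every nonzero such module has at least the stated dimension.

(c) Use the notation of Steps 3 and 4. If $N=n$, the map $\zeta\mapsto M(\zeta)y_0$ is bijective. By (5.5), the vector $M(\eta)M(\zeta)y_0-M(\zeta)M(\eta)y_0$ is orthogonal to every $M(\xi)y_0$, and so it vanishes. Therefore $M(\eta)M(\zeta)y_0=M(\eta\circ\zeta)y_0$, and $M(\eta)$ is similar to Jordan multiplication by $\eta$.

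If $\eta$ is idempotent, then $M(\eta)$ is a projection, so multiplication by $\eta$ does not have the eigenvalue $\frac12$. All off-diagonal Peirce spaces of a Jordan frame therefore vanish, and the algebra is $\mathbb R^n$. The images of the frame under $M$ are $n$ mutually orthogonal projections of rank one. Diagonalizing them gives the stated $Q$ and $B$. ∎

*Remark.* For semidefinite programming take $Q(Y)=YY^T$, with $Y$ of size $r\times p$ and $p\ge r$. The trust region is $\operatorname{tr}(S^TX^{-1}S)\le\delta^2/4$. By Theorem 5.1, SLP gives the Karmarkar iterates whichever factor $Y$ of $X$ is used. By Corollary 5.2(c), the substitution $X=Y^2$ with $Y$ symmetric and $r\ge2$ has no weighted formulation with $\mathcal Y$ open that reproduces any barrier.

## 6. Equivalence Results for Relative Trust Regions.

Let $H$ be the group of invertible linear maps $g$ such that $gK=K$ and $F\circ g-F$ is constant. Call the pair $(K,F)$ *homogeneous* if $H$ is transitive on $\operatorname{int}K$. The cone $K$ is then homogeneous. Conversely, every homogeneous cone has such a barrier, for example the logarithm of its characteristic function (see Güler (1996)).

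We need three results of Vinberg (1961, 1963). A linear group is *triangular* if it consists of upper triangular matrices in some real basis.

**(V1)** Every homogeneous cone $K$ has a squared-slack map $Q$ defined on an associative unital algebra of dimension $n$. This is the map $t\mapsto tt^*$ on the triangular elements of a T-algebra. It sends the identity component $\mathcal Y$ of the invertible elements bijectively onto $\operatorname{int}K$. Moreover $Q(ty)=\rho(t)Q(y)$ for a homomorphism $\rho:\mathcal Y\to\operatorname{Aut}K$.

**(V2)** The maximal connected triangular subgroups of $\operatorname{Aut}K$ are conjugate and act simply transitively on $\operatorname{int}K$. The group $\rho(\mathcal Y)$ is one of them.

**(V3)** The identity component of a real algebraic linear group is a product $TC$, with $T$ a connected triangular subgroup and $C$ a compact subgroup.

**THEOREM 6.1.** *Let $F$ be a barrier for $K$. There are a squared-slack map and a relative formulation reproducing $F$ if and only if $(K,F)$ is homogeneous. Moreover, every relative formulation that reproduces $F$ satisfies $Q(ty)=\rho(t)Q(y)$ for a homomorphism $\rho:\mathcal Y\to H$.*

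*Proof. Necessity.* Suppose that a relative formulation reproduces $F$. Let $(\cdot,\cdot)$ be the inner product of $|\cdot|$, and write $\sigma_y=\sigma(Q(y))$. Since $N=n$, Lemma 4.1 shows that $Q'(y)$ is bijective. It also gives, for all $y\in\mathcal Y$ and all $u,v$,

$$\langle F''(Q(y))\,Q'(y)(yv),\,Q'(y)(yu)\rangle=4(u,v), \tag{6.1}$$

$$y^TM(\sigma_y)(yu)=(\mathbf 1,u). \tag{6.2}$$

Differentiate (6.2) with respect to $y$ in the direction $yv$. The derivative of $\sigma_y$ is $-F''(Q(y))Q'(y)(yv)$. By (1.3) and (6.1), it contributes $-2(u,v)$. Hence
$$(yv)^TM(\sigma_y)(yu)+y^TM(\sigma_y)\big((yv)u\big)-2(u,v)=0 .$$
By associativity and (6.2), the middle term equals $(\mathbf 1,vu)$. The first term is therefore independent of $y$. With $L_y$ denoting left multiplication by $y$, this says that $L_y^TM(\sigma_y)L_y=M(\sigma_{\mathbf 1})$. Since $L_{ty}=L_tL_y$, we obtain

$$L_t^TM(\sigma_{ty})L_t=M(\sigma_y)\qquad(t,y\in\mathcal Y). \tag{6.3}$$

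For fixed $t$, the functionals $\sigma_{ty}$ fill $\operatorname{int}K^*$ and so span $V^*$. Thus congruence by $L_t$ maps $M(V^*)$ into itself, and it is injective. There is therefore an invertible linear map $\rho(t)$ of $V$ with
$$L_t^TM(\eta)L_t=M(\rho(t)^*\eta),\qquad\text{that is,}\qquad Q(ty)=\rho(t)Q(y).$$
It follows that $\rho$ is a homomorphism, that $\rho(t)K=K$, and that $\rho(\mathcal Y)$ is transitive on $Q(\mathcal Y)=\operatorname{int}K$. Finally, (6.3) says that $\rho(t)^*\sigma(\rho(t)x)=\sigma(x)$. So $F\circ\rho(t)-F$ is constant, and $\rho(t)\in H$.

*Sufficiency.* Suppose that $H$ is transitive. We first find a transitive triangular subgroup of $H$.

The group $H$ is closed, so it is a Lie group, and its identity component $H^0$ is also transitive. For $Z$ in its Lie algebra, $\langle\sigma(x),Zx\rangle$ does not depend on $x$. Choose $Z_1,\dots,Z_n$ in this Lie algebra so that the vectors $Z_ix$ form a basis at some interior point. Cramer's rule then shows that $\sigma$ is a rational map.

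Let $\tilde H$ be the group of invertible linear maps $g$ for which $g^*\sigma(gx)=\sigma(x)$ holds as an identity of rational maps. It is algebraic and contains $H$. For $Z$ in the Lie algebra of $\tilde H$, the function $\langle\sigma(x),Zx\rangle$ is locally constant, hence constant, on $\operatorname{int}K$. So $F(\exp(\tau Z)x)$ is affine in $\tau$ as long as the trajectory stays in the interior. Because $F$ is a barrier, the trajectory never reaches the boundary. Thus $\exp(\tau Z)\in H$, and $H^0=\tilde H^0$.

By (V3), $H^0=TC$. Averaging an orbit of $C$ gives an interior point fixed by $C$, so $T$ is transitive. A transitive subgroup of a simply transitive group is the whole group. By (V2), $T$ is therefore conjugate in $\operatorname{Aut}K$ to the group $\rho(\mathcal Y)$ of (V1). After composing $Q$ with the conjugating automorphism, we have $\rho(\mathcal Y)=T\subset H$.

The restriction of $Q$ to $\mathcal Y$ is the orbit map of a transitive action. So $Q'(\mathbf 1)$ is onto, and hence bijective. Define
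$$|u|=\tfrac12\|Q'(\mathbf 1)u\|_{Q(\mathbf 1)} .$$
We have $Q'(y)(yu)=\rho(y)Q'(\mathbf 1)u$, and elements of $H$ preserve the local norms. Therefore
$$\|Q'(y)s\|_{Q(y)}=2|y^{-1}s|\quad\text{for all }s.$$
This is condition (ii) of Lemma 4.1, so the formulation reproduces $F$. ∎

*Remark.* Theorem 6.1 covers the exceptional cone and the homogeneous cones that are not symmetric. It also handles the second-order cone with only $n$ slack variables, in contrast with Corollary 5.2(b).

*Remark.* By Corollary 5.2(c), a formulation that reproduces a barrier and is both weighted and relative lives on the orthant. Up to the weights $\omega_i$, it has the slack map and trust region of Morshedi and Tapia.

## 7. The Role of the Square Root.

Openness of $\mathcal Y$ means that the equivalence survives small changes in the slack vector. If one special square root of each $x$ may be prescribed instead, more cones appear. A cone is *spectrahedral* if it has the form $\{\eta:M_0(\eta)\succeq0\}$ for a linear map $M_0$ into the symmetric matrices.

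**PROPOSITION 7.1.** *A cone $K$ has a barrier, a squared-slack map and a weighted formulation reproducing that barrier, with $\mathcal Y$ not required to be open, if and only if $K^*$ is spectrahedral.*

*Proof.* Necessity was noted after (1.3).

Conversely, let $K^*=\{\eta:M_0(\eta)\succeq0\}$. After removing the common null space of these matrices, we may assume that $M_0\succ0$ on $\operatorname{int}K^*$. Then $F_*=-\ln\det M_0$ is a self-concordant barrier for $K^*$. Its conjugate $F$ is a self-concordant barrier for $K$ (Nesterov and Nemirovskii (1994), Section 2.4).

For square matrices $Y$, define $Q$ by $\langle\eta,Q(Y)\rangle=\operatorname{tr}(Y^TM_0(\eta)Y)$. This map sends nonzero matrices into $K\setminus\{0\}$, so its image is a closed subset of $K$. Let $\mathcal Y$ consist of the matrices $Y=M_0(\sigma)^{-1/2}$ with $\sigma\in\operatorname{int}K^*$, and put $w(Y)=\sigma$. For such $Y$ we have $Q(Y)=-F_*'(\sigma)=x(\sigma)$. Hence $Q(\mathcal Y)=\operatorname{int}K$, and $Q$ maps onto $K$.

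The right side of (4.1) equals
$$\operatorname{tr}\big(M_0(\sigma)^{-1}M_0(\eta)M_0(\sigma)^{-1}M_0(\zeta)\big)=F_*''(\sigma)(\eta,\zeta).$$
So Lemma 4.1 applies. ∎

## 8. The Unlinearized Update.

The algorithm of Section 3 linearizes the update $x=Q(y)$ and then extracts a new square root. Ordinary SLP would simply replace $y$ by $y+s$. In their Section 8, Morshedi and Tapia set the unlinearized update aside because it loses feasibility. Theorem 5.1 holds at every square root of every interior point, and this lets us keep that update.

Let $(K,F,Q)$ be of Jordan type.

**SLP Algorithm with Unlinearized Update.** Given $y$ with $x_0=Q(y)$ strictly feasible, repeat the following two steps.

1. With $B=M(Q(y))^{-1}$, compute a solution $s$ of
$$\begin{aligned}\text{minimize }\ &\langle c,Q'(y)s\rangle\\ \text{subject to }\ &A\big(Q(y)+Q'(y)s\big)=0,\quad y^TBs=0,\quad s^TBs\le\delta^2/4 .\end{aligned}\tag{8.1}$$
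2. Put $z=Q(y)+Q'(y)s$, report $z/\langle e,z\rangle$, and replace $y$ by $y+s$.

We use two standard properties of a self-concordant barrier (Nesterov and Nemirovskii (1994), Chapter 2). First, $\|v\|_x\le\langle\sigma(x),v\rangle$ for $v\in K$. Second, if $\|h\|_x\le\delta<1$, then $x+h\in\operatorname{int}K$ and

$$F(x+h)\le F(x)-\langle\sigma(x),h\rangle-\delta-\ln(1-\delta). \tag{8.2}$$

Such a barrier has $\nu\ge1$.

**THEOREM 8.1.** *Let $(K,F,Q)$ be of Jordan type with $F$ self-concordant. Suppose that (1.1) has optimal value zero, that $\langle c,x_0\rangle>0$, and that $\delta=1/3$. Then every subproblem (8.1) is feasible. The $k$-th reported point $\hat z_k$ is strictly feasible, and*
$$\langle c,\hat z_k\rangle\le\langle c,x_0\rangle\exp\Big(\frac{\Delta-k/5}{\nu}\Big),$$
*where $\Delta$ is $F(x_0)$ minus the minimum of $F$ on the strictly feasible set.*

*Proof.* Write $x=Q(y)$ and $\sigma=\sigma(x)$. We maintain a decomposition

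$$x=z+r,\qquad z\in\operatorname{int}K,\quad Az=0,\quad r\in K,\quad b:=\langle\sigma,r\rangle\le\tfrac1{24}. \tag{8.3}$$

Initially $z=x_0$ and $r=0$.

Identity (4.1) holds at $y$ by Theorem 5.1. So, as $s$ ranges over the feasible set of (8.1), the point $x+Q'(y)s$ ranges over
$$\mathcal E=\{z':Az'=0,\ \langle\sigma,z'\rangle=\nu,\ \|z'-x\|_x\le\tfrac13\}.$$

Put $\bar z=\nu z/(\nu-b)$. Then $\langle\sigma,\bar z\rangle=\nu$. By (1.2), $\|r-bx/\nu\|_x^2=\|r\|_x^2-b^2/\nu\le b^2$, and hence
$$\|\bar z-x\|_x=\frac{\nu}{\nu-b}\,\Big\|r-\frac b\nu x\Big\|_x\le\frac1{23}.$$
Let $\bar x$ be an optimal solution, rescaled so that $\langle\sigma,\bar x\rangle=\nu$. Then $\|\bar x-x\|_x^2=\|\bar x\|_x^2-\nu\le\nu^2$. With
$$t=\frac1\nu\Big(\frac13-\frac1{23}\Big)=\frac{20}{69\nu},$$
the point $(1-t)\bar z+t\bar x$ lies in $\mathcal E$. Hence (8.1) is feasible. The new point $z_+$ lies in $\operatorname{int}K$ and satisfies $\langle c,z_+\rangle\le(1-t)\langle c,\bar z\rangle$.

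Consider Karmarkar's potential $f(z)=\nu\ln\langle c,z\rangle+F(z)$, which is invariant under positive scaling. It is finite at strictly feasible points, since the objective is nonnegative and not identically zero on the feasible set. Convexity gives $F(\bar z)\ge F(x)$. Together with (8.2), this yields
$$f(z_+)-f(z)\le-\frac{20}{69}-\frac13+\ln\frac32<-\frac15 .$$

It remains to restore (8.3). We have $x_+=Q(y+s)=z_++Q(s)$, so $r_+=Q(s)\in K$. Since $\|z_+-x\|_x\le\frac13$, we have $z_+-\frac23x\in K$. Thus $M(x_+)\succeq\frac23M(x)$, and
$$\langle\sigma(x_+),r_+\rangle=s^TM(x_+)^{-1}s\le\tfrac32\,s^TBs\le\tfrac32\cdot\tfrac1{36}=\tfrac1{24}.$$
By induction $f(\hat z_k)\le f(x_0)-k/5$, which gives the stated bound. ∎

## 9. General Comments on the Hypotheses.

Some restriction on the trust region is needed for any converse. If $N=n$ and $Q'(y)$ is invertible on $\mathcal Y$, then by Lemma 4.1 the choice $B=\frac14Q'(y)^*F''(x)Q'(y)$ reproduces an arbitrary barrier $F$. Theorems 5.1 and 6.1 concern the two restrictions suggested by the linear case. We have not classified relative trust regions with $N>n$, or those based on a nonassociative product.

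The sufficiency statements rest on known structure theory together with Lemma 4.1. The main new content lies in the converses. There the Jordan product and the transitive group are derived from agreement of the iterates, with no symmetry of $K$ or self-concordance of $F$ assumed.

Theorem 8.1 matches Karmarkar's bound, which is linear in $\nu$. It does not improve on the $\sqrt\nu$ dependence of path-following methods.

## 10. A Historical Overview.

Affine scaling goes back to Dikin (1967). After Karmarkar (1984), several authors identified his algorithm with older methods. Gill, Murray, Saunders, Tomlin and Wright (1986) related it to the projected Newton barrier method, and Bayer and Lagarias (1991) related it to Newton's method after a projective transformation. Morshedi and Tapia (1987) gave the squared-slack interpretation, and theirs is the closest earlier work. The algorithm of Section 3 is modeled on theirs. All of these results concern linear programs.

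Nesterov and Nemirovskii (1994) and Alizadeh (1995) carried interior-point methods to general cones and to semidefinite programs. Güler (1996) brought homogeneous cones and Jordan algebras into the subject, and Chua (2009) used the triangular factors of T-algebras to design primal-dual algorithms. The proof of Theorem 8.1 adapts Karmarkar's potential argument. His paper already allowed an approximate scaling point.

The substitution $X=YY^T$ underlies the method of Burer and Monteiro (2003). Lourenço, Fukuda and Fukushima (2018) used squared slacks to derive optimality conditions over symmetric cones. Ding and Wright (2023) studied second-order conditions for squared-variable formulations, and compared successive quadratic programming in these variables with primal-dual methods. Quadratic maps attached to Jordan algebra representations are treated by Clerc (1992) and by Faraut and Korányi (1994). The barrier and Gram matrix in Proposition 7.1 come from the theory of sum-of-squares cones in Nesterov (2000).

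Jordan algebras have been characterized before under other hypotheses. Jensen (1988) obtained them from families of covariance matrices that are linear together with their inverses. Hauser and Güler (2002) classified self-scaled barriers, and Hildebrand (2014) studied Hessian potentials with parallel third derivative. The last two characterizations admit the exceptional cone, which Theorem 5.1 excludes. We know of no earlier converse to the Morshedi–Tapia theorem.

## References.

Albert, A.A. (1934). On a certain algebra of quantum mechanics. *Ann. of Math.* 35.

Alizadeh, F. (1995). Interior point methods in semidefinite programming with applications to combinatorial optimization. *SIAM J. Optim.* 5.

Bayer, D.A. and Lagarias, J.C. (1991). Karmarkar's linear programming algorithm and Newton's method. *Math. Programming* 50.

Burer, S. and Monteiro, R.D.C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Programming* 95.

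Chua, C.B. (2009). A T-algebraic approach to primal-dual interior-point algorithms. *SIAM J. Optim.* 20.

Clerc, J.-L. (1992). Représentations d'une algèbre de Jordan, polynômes invariants et harmoniques de Stiefel. *J. Reine Angew. Math.* 423.

Dikin, I.I. (1967). Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.* 8.

Ding, L. and Wright, S.J. (2023). On squared-variable formulations. arXiv:2310.01784.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones.* Oxford University Press.

Gill, P.E., Murray, W., Saunders, M.A., Tomlin, J.A. and Wright, M.H. (1986). On projected Newton barrier methods for linear programming and an equivalence to Karmarkar's projective method. *Math. Programming* 36.

Güler, O. (1996). Barrier functions in interior point methods. *Math. Oper. Res.* 21.

Hauser, R.A. and Güler, O. (2002). Self-scaled barrier functions on symmetric cones and their classification. *Found. Comput. Math.* 2.

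Hildebrand, R. (2014). Hessian potentials with parallel derivatives. *Results Math.* 65.

Jensen, S.T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.* 16.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica* 4.

Lourenço, B.F., Fukuda, E.H. and Fukushima, M. (2018). Optimality conditions for problems over symmetric cones and a simple augmented Lagrangian method. *Math. Oper. Res.* 43.

Morshedi, A.M. and Tapia, R.A. (1987). Karmarkar as a classical method. Technical report, Rice University.

Nesterov, Yu. (2000). Squared functional systems and optimization problems. In *High Performance Optimization*, Kluwer.

Nesterov, Yu. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

Rockafellar, R.T. (1970). *Convex Analysis.* Princeton University Press.

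Vinberg, E.B. (1961). The Morozov–Borel theorem for real Lie groups. *Soviet Math. Dokl.* 2.

Vinberg, E.B. (1963). The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.* 12.
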